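# Convexification of Qualified Convex Composite Functions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let $f=g\circ F$ on a Hilbert space, with $g$ convex and lower semicontinuous and $F$ of class $C^{1,1}$, under Robinson's condition. We ask whether a local $C^{1,1}$ change of variables makes $f$ convex. When the nonlinear part of $F$ takes its values in a finite dimensional space $Y$, it does, up to an additive constant and a positive quadratic factor. That factor cannot in general be traded for an additive square. For $F$ of class $C^2$, the optimal bound on the curvature of the change of variables is given by the matrix dilation constant of $Y$. For every infinite dimensional Banach space $Y$, there is an example whose domain cannot be made convex. Finally, on $\ell^2$, no test on the inner products of a fixed number of points of the subdifferential graph recognizes these functions among primal lower nice ones.

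*Keywords:* Convex composite functions, primal lower nice functions, Robinson's condition, changes of variables, dilation constants

*2020 Mathematics Subject Classification:* 49J52, 49J53, 46T20, 47A20

## Introduction

In a real Hilbert space $H$, the theory of the differential inclusion

$$\dot u(t)+\partial f(u(t))\ni 0,\qquad u(0)=u_0\in\operatorname{dom}f, \tag{1}$$

was first built for lower semicontinuous (lsc) convex functions, see H. Brézis [3]. M. Degiovanni, A. Marino and M. Tosques [6] carried it beyond convexity. Later S. Guillaume [7] treated the *qualified convex composite* functions $f=g\circ F$. Here $g$ is proper, lsc and convex on a Banach space $X$, the mapping $F$ is $C^{1,1}$, and Robinson's condition holds:

$$\mathbb R_+[\operatorname{dom}g-F(u_0)-DF(u_0)H]=X. \tag{RC}$$

By Combari et al. [4], these functions are *primal lower nice* (pln) in the sense of R. A. Poliquin [13]. S. Marcellin and L. Thibault [11] solved (1) for pln functions. Comparing the two frameworks, they observed that the results of [7] are tied to the chosen pair $(g,F)$. They also observed that the pln property can be checked on pairs of points of the graph of $\partial f$, while no such test is known for composite functions.

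These observations lead one to ask what a qualified composite function is, once its decomposition is forgotten. The obvious way to produce one is to write a convex function in curvilinear coordinates. *Is there essentially any other way? If not, how curved must the coordinates be?*

The closest results that we know concern sets in $\mathbb R^n$. A. Lytchak [10] proved that a $k$-dimensional set of positive reach is $C^{1,1}$ equivalent to a convex body near each point where its tangent cone has dimension $k$. A. S. Lewis, A. Nicolae and T. Tian [9] joined nearby points of an amenable set by almost straight paths, passing to a submanifold and then bending segments towards an interior direction. Both arguments need relative interior points. The convex sets met in evolution problems, such as the domain of the Dirichlet integral in $L^2$, usually have none.

Our aim is to answer the question in Hilbert spaces without any interiority. The answer depends on the subspace $Y\subset X$ in which the nonlinear part of $F$ takes its values. Take $u_0=0$. If $\dim Y=m<\infty$, we show that near the origin

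$$f(x)=M+(1+c\|x\|^2)\,G(\Phi(x)), \tag{2}$$

where $G$ is convex and $\Phi$ is a diffeomorphism tangent to the identity. This covers any lsc convex functional submitted to finitely many smooth constraints satisfying (RC). The factor in (2) is needed: already for $m=1$, it may happen that $f$ is not convex up to a square in any $C^{1,1}$ coordinates.

Let $\beta$ be the Lipschitz modulus of $DF$ at $0$, and $\kappa$ the modulus of (RC) along $Y$. For $F$ of class $C^2$, the Lipschitz modulus of $D\Phi$ at $0$ can be made smaller than any number exceeding $\theta(Y)\kappa\beta$, and the constant $\theta(Y)$ is optimal for every finite dimensional normed space $Y$. It is the dilation constant of the theory of matrix convex sets, studied by Davidson et al. [5] and by B. Passer, O. M. Shalit and B. Solel [12]. In the Euclidean case it equals $m$. On the other hand, every infinite dimensional Banach space $Y$ gives rise to a qualified composite function, with $F$ quadratic, whose domain is not locally $C^{1,1}$ diffeomorphic to a convex set.

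The first section collects the tools. The normal form (2) is studied in the second one, and the optimality and impossibility results are proved in the third. The last section returns to the other observation of [11]. It shows that, on $\ell^2$, no test on the inner products of a fixed number of points of the graph of $\partial f$ can characterize qualified composite functions.

## 1. Definitions and preliminary results

Throughout, $H$ is a real Hilbert space and $X$ a real Banach space, with closed unit balls $\mathbb B_H$ and $\mathbb B_X$. We write $\psi(\cdot,C)$ for the indicator function of a set $C$ and $\partial f$ for the proximal subdifferential. All our questions are local, and the base point is the origin.

A lsc function $f$ finite at $0$ is *pln at $0$* if there are $s_0,c_0,Q_0>0$ such that

$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac q2\|x'-x\|^2$$

whenever $x,x'\in s_0\mathbb B_H$, $q\ge Q_0$, $v\in\partial f(x)$ and $\|v\|\le c_0q$. By [13, 8], this is equivalent to the existence of such constants for which

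$$\langle v_1-v_2,x_1-x_2\rangle\ge-q\|x_1-x_2\|^2 \tag{3}$$

whenever $x_i\in s_0\mathbb B_H$, $q\ge Q_0$, $v_i\in\partial f(x_i)$ and $\|v_i\|\le c_0q$.

For a mapping $P$ which is $C^{1,1}$ near $0\in H$, its *curvature* $\operatorname{curv}P$ is the infimum of the Lipschitz constants of $DP$ on neighborhoods of $0$. We also put

$$\Delta_hP(x):=\tfrac12\big(P(x+h)+P(x-h)\big)-P(x).$$

**Definition 1.1.** A *chart* is a $C^{1,1}$ mapping $\Phi$ from a neighborhood of $0\in H$ into $H$ with $\Phi(0)=0$ and $D\Phi(0)=I$. Its local inverse $\Phi^{-1}$ is again a chart. We say that $\Phi$ *convexifies* a set $C\ni0$ if $\{u\in B:\Phi^{-1}(u)\in C\}$ is convex for some ball $B$ centered at $0$.

Any local $C^{1,1}$ diffeomorphism becomes a chart after composition with an affine isomorphism, so the normalization loses nothing.

**Definition 1.2.** A function $f$ finite at $0$ is *qualified convex composite at $0$* if $f=g\circ F$ near $0$, where $g$ is proper, lsc and convex on some Banach space $X$, the mapping $F$ is $C^{1,1}$ near $0$, and (RC) holds at $u_0=0$.

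Translating $g$, we always suppose $F(0)=0$, and we write

$$F=L+R,\qquad L:=DF(0),\qquad \beta:=\operatorname{curv}F=\operatorname{curv}R.$$

The *nonlinear part lies in* a closed subspace $Y$ of $X$ if $R(x)\in Y$ for all $x$ near $0$. We then set

$$\kappa:=\sup_{y\in\mathbb B_Y}\ \inf\{\|h\|:\ y+Lh\in\mathbb R_+\operatorname{dom}g\}.$$

Two classical facts will be used, see [2, Section 2.3]. By the Robinson–Ursescu theorem applied to $(h,t)\mapsto\{z:g(z+Lh)\le t\}$, condition (RC) provides $r>0$ and $M_0\ge g(0)$ such that

$$\text{for each } z\in r\mathbb B_X \text{ there is } h\in\mathbb B_H \text{ with } g(z+Lh)\le M_0. \tag{4}$$

In particular $\kappa\le1/r$. Next, let $K\ni0$ be closed and convex with $0\in\operatorname{int}(K-LH)$. Robinson's stability theorem gives a constant $k$ such that

$$d(x,F^{-1}(K))\le k\,d(F(x),K)\quad\text{for } x \text{ near } 0. \tag{5}$$

The following rules are elementary. The last one is of the same nature as Polyak's convexity principle [14].

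**Lemma 1.3.** *Let $P$ be a $C^{1,1}$ mapping from an open ball centered at $0\in H$ into a Banach space.*

(a) *$DP$ is $\ell$-Lipschitz if and only if $\|\Delta_hP(x)\|\le\frac\ell2\|h\|^2$ whenever $x\pm h$ lie in the ball.*

(b) *If $P(0)=0$ and $b$ is a real $C^{1,1}$ function with $b(0)=0$ and $Db(0)=0$, then $\operatorname{curv}(bP)=0$.*

(c) *If $DP(0)=0$ and $\Psi$ is a chart, then $\operatorname{curv}(P\circ\Psi)\le\operatorname{curv}P$. If moreover $P$ is real valued and strongly convex near $0$, then $P\circ\Psi$ is convex near $0$.*

**Proof.** The direct part of (a) is Taylor's formula. For the converse, compose with a functional of norm one, restrict to a finite dimensional subspace and mollify. The Hessian obtained is symmetric and its quadratic form is bounded by $\ell\|h\|^2$, so its norm is at most $\ell$.

On a ball, the Lipschitz constant of $D(bP)$ is at most

$$\sup\|P\|\operatorname{Lip}(Db)+2\sup\|Db\|\sup\|DP\|+\sup|b|\operatorname{Lip}(DP).$$

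This tends to $0$ with the radius, which proves (b). The first part of (c) follows in the same way from $D(P\circ\Psi)=(DP\circ\Psi)D\Psi$. For the second part, strong convexity gives $\gamma,k>0$ such that, for $u,u'$ near $0$,

$$P(\Psi(u'))-P(\Psi(u))-D(P\circ\Psi)(u)(u'-u)\ge\gamma\|\Psi(u')-\Psi(u)\|^2-k\|DP(\Psi(u))\|\,\|u'-u\|^2.$$

The right-hand side is nonnegative near $0$ because $DP(0)=0$. □

By a quadratic mapping we mean the restriction to the diagonal of a bounded symmetric bilinear mapping.

**Definition 1.4.** Let $Y\ne\{0\}$ be a finite dimensional normed space and $W$ a Hilbert space. A quadratic mapping $q:W\to Y$ is *$t$-decomposable* if there are finitely many $y_j\in\mathbb B_Y$ and nonnegative quadratic forms $p_j$ with

$$q(w)=\sum_jp_j(w)y_j,\qquad\sum_jp_j(w)\le t\|w\|^2\quad\text{for all } w\in W.$$

We denote by $\theta(Y)$ the infimum of the numbers $t$ such that, for every finite dimensional $W$, every quadratic $q:W\to Y$ with $\|q(w)\|\le\|w\|^2$ is $t$-decomposable.

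**Remark 1.5.** By formulas (1.2) and (1.4) of [12], the same definition with Hermitian forms on $\mathbb C^n$ gives the dilation constant $\theta(\mathbb B_Y)$ of that paper. The two constants agree. Indeed, a real decomposition of a Hermitian mapping becomes Hermitian on averaging $p_j(w)$ and $p_j(iw)$. Conversely, a real $q$ has the Hermitian extension $w+iw'\mapsto q(w)+q(w')$, which obeys the same bound. Hence, by [12],

$$\theta(\ell_p^m)=m^{1-|1/p-1/2|},\qquad1\le p\le\infty. \tag{6}$$

Our proofs use only the case $\theta(\ell_2^m)=m$, due to [5].

**Lemma 1.6.** *If $t>\theta(Y)$, then on any Hilbert space $W$ every quadratic $q:W\to Y$ with $\|q(w)\|\le\|w\|^2$ is $t$-decomposable.*

**Proof.** We argue by compactness, as in [12, Proposition 2.3]. Fix $t'\in\,]\theta(Y),t[$ and $y_1,\dots,y_N\in\mathbb B_Y$ whose convex hull contains $(t'/t)\mathbb B_Y$. On each finite dimensional subspace, $q$ is $t'$-decomposable, hence $t$-decomposable with these fixed vectors. Write the corresponding forms as $\langle A_jw,w\rangle$, with $A_j$ extended by zero on the orthogonal complement. Then $A_j\ge0$ and $\sum_jA_j\le tI$. It remains to take a cluster point of $(A_1,\dots,A_N)$ in the weak operator topology, along the directed set of finite dimensional subspaces. □

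## 2. Normal forms

In this section $f=g\circ F$ is as in Definition 1.2.

### 2.1. Finitely many nonlinear components

We begin by splitting the nonlinear part into convex pieces.

**Lemma 2.1.** *Assume that the nonlinear part lies in a subspace $Y$ of finite dimension $m\ge1$. Let $\Lambda>m\beta$, or only $\Lambda>\theta(Y)\beta$ if $F$ is $C^2$. Then there are finitely many $y_j\in\mathbb B_Y$ and functions $\varphi_j$, strongly convex near $0$, with $\varphi_j(0)=0$, $D\varphi_j(0)=0$ and*

$$R=-\sum_j\varphi_jy_j,\qquad\sum_j\varphi_j(x)=\frac\Lambda2\|x\|^2. \tag{7}$$

*Each $\varphi_j$ is the sum of a quadratic form and a linear functional of $R$.*

**Proof.** Take an Auerbach basis of $Y$, that is, a biorthogonal system $(y_i,y_i^*)_{i\le m}$ with $\|y_i\|=\|y_i^*\|=1$. To the vectors $\pm y_i$ attach the functions

$$\varphi_i^\pm(x):=\frac\Lambda{4m}\|x\|^2\mp\frac12y_i^*(R(x)).$$

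They satisfy (7), and they are strongly convex near $0$ when $\Lambda>m\beta$.

Now let $F$ be $C^2$. Write $R=q+R_0$ with $q(x)=\frac12D^2F(0)(x,x)$. Both terms take their values in $Y$, and $\|q(x)\|\le\frac\beta2\|x\|^2$, while $\operatorname{curv}R_0=0$. Choose $t>\theta(Y)$ with $t\beta<\Lambda$. By Lemma 1.6 we have $-q=\sum_jp_jy_j$, with $y_j\in\mathbb B_Y$, $p_j\ge0$ and $\sum_jp_j\le\frac{t\beta}2\|\cdot\|^2$.

Given $\delta>0$, attach $p_j+\delta\|\cdot\|^2$ to $y_j$ and $\delta\|\cdot\|^2$ to $-y_j$. Decompose $R_0$ by the first part, with $\delta$ in place of $\Lambda$. The first equality in (7) then holds. For small $\delta$, the difference between $\frac\Lambda2\|\cdot\|^2$ and the sum of all these functions is a strongly convex quadratic form. We attach it to the vector $0$. □

We can now state the main existence result.

**Theorem 2.2 (Normal form).** *Let $f=g\circ F$ be qualified convex composite at $0$, with nonlinear part in a subspace $Y$ of finite dimension $m\ge1$, and let $\varepsilon>0$. There exist a chart $\Phi$, constants $c>0$ and $M\in\mathbb R$, and a proper lsc convex function $G$ on $H$ such that*

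$$f(x)=M+(1+c\|x\|^2)\,G(\Phi(x))\quad\text{for all } x \text{ near } 0.$$

*In particular $\Phi$ convexifies $\operatorname{dom}f$. Further:*

1. *$\operatorname{curv}\Phi\le m\kappa\beta+\varepsilon$;*
2. *if $F$ is $C^2$, one can achieve $\operatorname{curv}\Phi\le\theta(Y)\kappa\beta+\varepsilon$;*
3. *$\Phi$ is $C^k$, or analytic, whenever $F$ is.*

**Proof.** ∗ **Construction of the chart**

Take $\Lambda$, $y_j$ and $\varphi_j$ as in Lemma 2.1, and fix $\kappa'>\kappa$. Choose $h_j\in H$ with

$$\|h_j\|\le\kappa'\quad\text{and}\quad z_j:=y_j+Lh_j\in\mathbb R_+\operatorname{dom}g.$$

As $\operatorname{dom}g$ is convex and contains $0$, there is $\tau>0$ with $\tau z_j\in\operatorname{dom}g$ for all $j$. Put $M:=\max_jg(\tau z_j)$, $c:=\Lambda/(2\tau)$, and

$$a(x):=1+\frac1\tau\sum_j\varphi_j(x)=1+c\|x\|^2,\qquad\Phi(x):=\frac{x+\sum_j\varphi_j(x)h_j}{a(x)}.$$

Then $\Phi$ is a chart and assertion 3 holds. From (7) we get $F(x)=L\big(x+\sum_j\varphi_j(x)h_j\big)-\sum_j\varphi_j(x)z_j$. So, with

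$$\Psi:=\Phi^{-1},\qquad\omega:=\frac1a\circ\Psi,\qquad\mu_j:=\frac{\varphi_j}{\tau a}\circ\Psi,$$

we have for $u$ near $0$

$$Lu=\omega(u)F(\Psi(u))+\sum_j\mu_j(u)\,\tau z_j,\qquad1=\omega(u)+\sum_j\mu_j(u). \tag{8}$$

∗ **Convexity**

By Lemma 1.3(b), the function $\varphi_j/a=\varphi_j-(1-1/a)\varphi_j$ is strongly convex near $0$. Its derivative vanishes at $0$. By Lemma 1.3(c), all the $\mu_j$ are therefore convex on some closed ball $B$ centered at $0$, which we take small enough for (8) to hold on it.

Let $u\pm h\in B$. The left-hand sides in (8) are affine, so applying $\Delta_h$ gives

$$\omega(u)F(\Psi(u))=\frac12\sum_\pm\omega(u\pm h)F(\Psi(u\pm h))+\sum_j\Delta_h\mu_j(u)\,\tau z_j,$$

$$\omega(u)=\frac12\sum_\pm\omega(u\pm h)+\sum_j\Delta_h\mu_j(u).$$

Since $\Delta_h\mu_j(u)\ge0$, the point $F(\Psi(u))$ is a convex combination of the points $F(\Psi(u\pm h))$ and $\tau z_j$. The convex function $g-M$ is nonpositive at each $\tau z_j$. Consequently $G:=\omega\cdot(f\circ\Psi-M)$ satisfies

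$$G(u)\le\tfrac12\big(G(u+h)+G(u-h)\big).$$

Being lsc, $G$ is convex on $B$. Extending it by $+\infty$ outside $B$ gives the normal form.

∗ **Curvature**

By Lemma 1.3(b), $\Phi$ has the same curvature as $P:=\sum_j\varphi_jh_j$. The $\varphi_j$ are convex near $0$, so (7) gives

$$\|\Delta_hP(x)\|\le\kappa'\sum_j\Delta_h\varphi_j(x)=\frac{\kappa'\Lambda}2\|h\|^2.$$

Thus $\operatorname{curv}\Phi\le\kappa'\Lambda$ by Lemma 1.3(a). Assertions 1 and 2 follow by choosing $\kappa'$ and $\Lambda$ close to their lower bounds. □

**Remark 2.3.** Put $\tilde a:=a\circ\Psi$ and $A(w):=D\Psi(w)^*D\Psi(w)$. Proximal subgradients obey the exact chain rule under charts, and the exact product rule with a positive $C^{1,1}$ factor. So, near the origin, $u$ satisfies the inclusion in (1) if and only if $w=\Phi(u)$ satisfies

$$A(w)\dot w+\tilde a(w)\,\partial G(w)+G(w)\nabla\tilde a(w)\ni0.$$

The only multivalued term is now the subdifferential of a convex function.

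### 2.2. Convexity up to a square

One may wish to replace the factor in (2) by an additive square. This is possible under an interiority assumption, with no restriction on the nonlinear part. The proof adapts the bending argument of [9, Proposition 3.12 and Theorem 3.14]. We include it to show that the obstructions of Theorems 2.5 and 3.3 are infinite dimensional.

**Proposition 2.4.** *Let $f=g\circ F$ be qualified convex composite at $0$. Assume that $L^{-1}(\operatorname{dom}g)$ has nonempty interior in its closed linear span $V$, as is always the case if $\dim H<\infty$. Then $f\circ\Phi^{-1}+\sigma\|\cdot\|^2$ is convex near $0$ for some chart $\Phi$ and some $\sigma\ge0$.*

**Proof.** Let $\mathcal K:=\mathbb R_+\operatorname{dom}g$. For $z\in X$, choose $h$ and $h'$ with $z+Lh\in\mathcal K$ and $-z+Lh'\in\mathcal K$. Then $h+h'\in V$. So the projection $Sz$ of $h$ on $V^\perp$ depends only on $z$. The mapping $S$ is linear, and bounded by (4). Put $Jz:=z+LSz$. By definition of $S$, the inequality $g(Lk+Jz)<\infty$ forces $k\in V$.

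Consider the convex function $\hat g(k,z):=g(Lk+Jz)$ on $V\times X$. By assumption and Baire's theorem, $\hat g(\cdot,0)$ is bounded above near some $e'\in V$. By (4), each $z\in r\mathbb B_X$ admits $k(z)\in\mathbb B_V$ with $\hat g(k(z),z)\le M_0$. For a small fixed $\eta>0$, put $e:=(1-\eta)e'$. The identity

$$(e+k,\eta z)=(1-\eta)\Big(e'+\frac{k-\eta k(z)}{1-\eta},\,0\Big)+\eta\,(k(z),z)$$

shows that $\hat g$ is bounded above, say by $M_1$, on a neighborhood $\mathcal U$ of $(e,0)$.

Let $\Phi_1:=I-SR$, so that $F=L\Phi_1+JR$. For $c>0$ define

$$\Psi_2(u):=u-c\|u\|^2e,\qquad\Phi:=\Psi_2^{-1}\circ\Phi_1,\qquad P:=(\Psi_2,\,R\circ\Phi^{-1}).$$

Near $0$, the function $G:=f\circ\Phi^{-1}$ equals $\hat g\circ P$ on $V$ and $+\infty$ off $V$. For small $u,h\in V$, let $p$ be the midpoint of $P(u+h)$ and $P(u-h)$. Lemma 1.3(a) and (c) give $z\in X$ with $\|z\|\le(\beta+1)/(2c)$ such that

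$$P(u)=p+c\|h\|^2(e,z)=(1-c\|h\|^2)\,p+c\|h\|^2\big(p+(e,z)\big).$$

Taking $c$ large and then the neighborhood of $0$ small, we have $p+(e,z)\in\mathcal U$. Hence

$$G(u)\le(1-c\|h\|^2)\,\frac{G(u+h)+G(u-h)}2+c\|h\|^2M_1.$$

Since $G$ is bounded below near $0$, the lsc function $G+\sigma\|\cdot\|^2$ is midpoint convex there for large $\sigma$. It is therefore convex. □

Without interiority, a single quadratic component can defeat this conclusion.

**Theorem 2.5.** *Let $H=\ell^2$, with orthonormal basis $(e_j)_{j\ge0}$. For $j\ge1$ put $b_j:=1/(j+1)!$ and $\lambda_j:=b_j^{-2}$, and define*

$$f(x):=\begin{cases}\sum_{j\ge1}\lambda_j|x_j|&\text{if } |x_j|\le b_j(1+x_0^2)\text{ for all } j\ge1,\\+\infty&\text{otherwise.}\end{cases}$$

*Then $f$ is qualified convex composite at $0$, with nonlinear part in a line. However, there is no chart $\Phi$ and no $\sigma\ge0$ for which $f\circ\Phi^{-1}+\sigma\|\cdot\|^2$ is convex near $0$.*

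**Proof.** Take $F(x)=(x,x_0^2)\in H\times\mathbb R$, and define $g(x,s)$ by the formula for $f$ with $s$ in place of $x_0^2$. Then $LH=H\times\{0\}$ and $\operatorname{dom}g\supset\{0\}\times[-1,1]$, so (RC) holds.

Suppose that $\Phi$ and $\sigma$ exist, and put $\Psi:=\Phi^{-1}$. For small $\delta>0$ and $s,t\in[0,1]$, set

$$\gamma(t):=\Psi\big((1-t)\Phi(-\delta e_0)+t\Phi(\delta e_0)\big),\qquad T(t,s):=D\Phi(\gamma(t))^{-1}D\Phi(\gamma(s)).$$

We have $f(\pm\delta e_0)=0$ and $\dot\gamma=2\delta e_0+O(\delta^2)$. So we may fix $\delta$ such that $f\circ\gamma\le1$, $\|T(t,s)-I\|\le\frac12$, and the coordinate $\gamma_0$ is strictly increasing. In particular

$$|\gamma_k(t)|\le b_k^2\le b_k/2\quad\text{for } k\ge1. \tag{9}$$

Let $H_j:=\operatorname{span}(e_0,\dots,e_j)$. Below, $o$ and $O$ refer to $j\to\infty$. Note that $\lambda_jb_j\to\infty$ and $\sum_{k<j}\lambda_k=o(\lambda_j)$. Note also that $d(x,H_j)=o(b_j)$ uniformly on bounded subsets of $\operatorname{dom}f$.

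∗ **Asymptotic form of $T(t,s)$**

Fix distinct $s,t\in\,]0,1[$. We claim that every bounded sequence $w^j\in H_j$ satisfies

$$|\langle T(t,s)w^j,e_j\rangle|\le|\langle w^j,e_j\rangle|+o(1),\qquad d(T(t,s)w^j,H_j)=o(1). \tag{10}$$

We may assume $\|w^j\|\le\frac12$. By (9), the point $x:=\gamma(s)+b_jw^j$ lies in $\operatorname{dom}f$, and

$$f(x)\le\lambda_jb_j\big(|\langle w^j,e_j\rangle|+o(1)\big).$$

Write $t=\alpha s+(1-\alpha)s'$ with $s'\in\{0,1\}$ and $\alpha\in\,]0,1[$. Since $\Phi\circ\gamma$ is affine,

$$x':=\Psi\big(\alpha\Phi(x)+(1-\alpha)\Phi(\gamma(s'))\big)=\gamma(t)+\alpha b_jT(t,s)w^j+O(b_j^2).$$

Convexity up to a square gives $\lambda_j|x'_j|\le f(x')\le\alpha f(x)+O(1)$. Dividing by $\alpha\lambda_jb_j$ and using (9), we obtain the first part of (10). The second part holds because $x'$ and $\gamma(t)$ both lie in $\operatorname{dom}f$.

By that second part, $T(t,s)e_j=w^j+o(1)$ for a bounded sequence $w^j\in H_j$. The first part, with $s$ and $t$ exchanged, then yields

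$$1=\langle T(s,t)T(t,s)e_j,e_j\rangle\le|\langle w^j,e_j\rangle|+o(1).$$

As $\langle T(t,s)e_j,e_j\rangle\ge\frac12$, we conclude that

$$\langle T(t,s)e_j,e_j\rangle\ge1-o(1). \tag{11}$$

∗ **Contradiction**

Let $t_0\in\,]0,1[$ be the zero of $\gamma_0$. Choose distinct $t_\pm\in\,]0,1[$ with midpoint $t_0$, and $0<\eta<\min_\pm\gamma_0(t_\pm)^2$. By (9), the points $x^\pm:=\gamma(t_\pm)+(1+\eta)b_je_j$ lie in $\operatorname{dom}f$ for large $j$. Hence so does

$$x':=\Psi\big(\tfrac12\Phi(x^+)+\tfrac12\Phi(x^-)\big)=\gamma(t_0)+\frac{(1+\eta)b_j}2\sum_\pm T(t_0,t_\pm)e_j+O(b_j^2).$$

Here $x'_0=O(b_j)$, while (9) and (11) give $x'_j\ge(1+\eta-o(1))b_j$. For large $j$ this violates $|x'_j|\le b_j(1+(x'_0)^2)$. □

## 3. Optimal curvature and nonconvexifiable domains

Theorem 2.2 turns a decomposition of the nonlinear part into a chart. We now construct sets for which any convexifying chart gives back a decomposition.

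Let $E\neq\{0\}$ be a finite dimensional normed space, and let $\rho=(1+\delta)^2$ with $\delta>0$. Choose $y_1,\dots,y_N\in\mathbb B_E$, each vector being listed twice, whose convex hull contains $(1+\delta)^{-1}\mathbb B_E$. Let $Z=Z(E,\rho)$ be $\mathbb R^N$ with the coordinatewise order and the Hilbert norm

$$\|\zeta\|:=\rho^{-1}\Big(\big(\textstyle\sum_j\zeta_j\big)^2+\delta^2\sum_j\zeta_j^2\Big)^{1/2}.$$

Put $\Omega\zeta:=\sum_j\zeta_jy_j$. Two properties follow at once:

(Z1) for each $y\in E$ and each index $i$, there is $\zeta\ge0$ with $\Omega\zeta=y$, $\zeta_i=0$ and $\|\zeta\|\le\|y\|$;

(Z2) $\sum_j\zeta_j\le\rho\|\zeta\|$ for all $\zeta\in Z$.

**Lemma 3.1.** *Let $W$ and $Z'$ be Hilbert spaces, $Q:W\to E$ a quadratic mapping, and $C\subset H:=W\times Z\times Z'$. Assume that, for some constant $k$:*

(i) *each $(w,\zeta,\zeta')\in C$ satisfies $\zeta\ge0$ and $\Omega\zeta=Q(w)$;*

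(ii) *whenever $\zeta\ge0$ and $\Omega\zeta=Q(w)$, there is $\zeta'$ with $\|\zeta'\|\le k\|w\|^2$ and $(w,\zeta,\zeta')\in C$.*

*If a chart $\Phi$ convexifies $C$ and $\ell>\operatorname{curv}\Phi$, then $Q$ is $(\rho\ell/2)$-decomposable on every finite dimensional subspace $W_0$ of $W$.*

**Proof.** Write $\Phi=I+\Gamma$, and let $\pi$ be the projection on $Z$. For $w\in W_0$ put

$$\chi^t(w):=t^{-2}\pi\Gamma(tw,0,0).$$

These mappings vanish at $0$ together with their derivatives. On any given ball, $D\chi^t$ is $\ell$-Lipschitz for small $t$. By Ascoli's theorem, along some sequence $t\downarrow0$ they converge locally uniformly to a mapping $\chi:W_0\to Z$ with $\ell$-Lipschitz derivative.

Fix $w,h\in W_0$ and an index $i$. By (Z1), choose $\zeta^\pm\ge0$ with $\Omega\zeta^\pm=Q(w\pm h)$ and $\zeta_i^\pm=0$. By (ii), the set $C$ contains points

$$x^\pm=\big(t(w\pm h),\ t^2\zeta^\pm,\ O(t^2)\big).$$

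For small $t$, it also contains $x:=\Phi^{-1}\big(\frac12\Phi(x^+)+\frac12\Phi(x^-)\big)$. We have $x=O(t)$ and

$$x=\tfrac12(x^++x^-)+\tfrac12\big(\Gamma(x^+)+\Gamma(x^-)\big)-\Gamma(x). \tag{12}$$

This first gives $x=(tw,0,0)+O(t^2)$. On balls of radius $O(t)$ about $0$, the mapping $\Gamma$ is $O(t)$-Lipschitz. So replacing its arguments in (12) by $(t(w\pm h),0,0)$ and $(tw,0,0)$ costs $O(t^3)$, and

$$t^{-2}\pi x=\tfrac12(\zeta^++\zeta^-)+\Delta_h\chi^t(w)+O(t).$$

Apply (i) to $x$ and pass to the limit. The vector $\frac12(\zeta^++\zeta^-)+\Delta_h\chi(w)$ is nonnegative, and $\Omega$ maps it to $Q(w)$. Since $i$ was arbitrary and $\Delta_hQ(w)=Q(h)$, we obtain

$$\Delta_h\chi(w)\ge0\quad\text{and}\quad\Omega\,\Delta_h\chi(w)=-Q(h)\qquad\text{for all } w,h\in W_0. \tag{13}$$

By Rademacher's theorem, $D\chi$ is differentiable at some $w$. Put $p(h):=\frac12D^2\chi(w)(h,h)=\lim_{s\to0}s^{-2}\Delta_{sh}\chi(w)$. By (13), its coordinates $p_j$ are nonnegative quadratic forms and $Q=\sum_jp_j\cdot(-y_j)$ on $W_0$. Finally (Z2) gives $\sum_jp_j(h)\le\rho\|p(h)\|\le\frac{\rho\ell}2\|h\|^2$. □

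The first consequence is that the constant in assertion 2 of Theorem 2.2 is exact.

**Theorem 3.2 (Optimal curvature).** *Let $Y\neq\{0\}$ be a finite dimensional normed space and $0<t<\theta(Y)$. There exist finite dimensional spaces $H$ and $X\supset Y$, a polyhedral cone $K\subset X$, and a polynomial mapping $F:H\to X$ of degree two with nonlinear part in $Y$, such that:*

1. *$g=\psi(\cdot,K)$ and $F$ satisfy* (RC) *at $0$, with $\kappa\le1$ and $\beta\le1$;*
2. *every chart convexifying $F^{-1}(K)$ has curvature at least $t$.*

**Proof.** Choose $\rho>1$ with $\rho t<\theta(Y)$. There are a Euclidean space $W$ and a quadratic $q:W\to Y$, with $\|q(w)\|\le\|w\|^2$, which is not $\rho t$-decomposable. With $Z=Z(Y,\rho)$, put

$$H:=W\times Z,\quad X:=Y\times Z,\quad F(w,\zeta):=\big(\tfrac12q(w),\zeta\big),\quad K:=\{(\Omega\zeta,\zeta):\zeta\ge0\}.$$

Here $L(w,\zeta)=(0,\zeta)$. Property (Z1) gives (RC) and $\kappa\le1$, and Lemma 1.3(a) gives $\beta\le1$.

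Let $\Phi$ convexify $F^{-1}(K)$ and let $\ell>\operatorname{curv}\Phi$. Lemma 3.1, with $Q=q/2$ and $Z'=\{0\}$, shows that $q$ is $\rho\ell$-decomposable. Hence $\ell>t$. □

In view of (6), the best constant for $C^2$ mappings with nonlinear part in $\ell_p^m$ is $m^{1-|1/p-1/2|}$. The case $p=2$ shows that the constant $m$ in assertion 1 of Theorem 2.2 cannot be lowered in general. We do not determine the best constant for merely $C^{1,1}$ mappings and a given non-Euclidean norm.

The second consequence is that the finite dimensionality of $Y$ cannot be replaced by any other property of that space.

**Theorem 3.3.** *Let $Y$ be any infinite dimensional Banach space. There exist separable Hilbert spaces $H$ and $Z$, a closed convex cone $K\subset X:=Y\times Z$, and a continuous polynomial mapping $F:H\to X$ of degree two with nonlinear part in $Y$, such that $\psi(\cdot,K)$ and $F$ satisfy* (RC) *at $0$ and no chart convexifies $F^{-1}(K)$.*

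**Proof.** We use two theorems of Banach space theory, see [1]. By Dvoretzky's theorem, for each $n\ge1$ the space $Y$ contains a subspace $E_n$ which is $2$-isomorphic to the Euclidean space of dimension $16^n$. By the Kadec–Snobar theorem, there is a projection $\pi_n$ of $Y$ onto $E_n$ with $\|\pi_n\|\le(\dim E_n)^{1/2}=4^n$.

Transporting decompositions by the isomorphism, we get $\theta(E_n)\ge16^n/2$ from (6). So there are Euclidean spaces $W_n$ and quadratic mappings $q_n:W_n\to E_n$, with $\|q_n(w)\|\le\|w\|^2$, which are not $(16^n/4)$-decomposable.

Let $Z_n:=Z(E_n,2)$, with associated operator $\Omega_n$. Denote by $W$ and $Z$ the Hilbert sums of the $W_n$ and of the $Z_n$. The series $q(w):=\sum_nq_n(w_n)$ converges absolutely in $Y$ and defines a quadratic mapping with $\|q(w)\|\le\|w\|^2$. Put $H:=W\times Z$, $F(w,\zeta):=(q(w),\zeta)$ and

$$K:=\{(y,\zeta)\in Y\times Z:\ \zeta_n\ge0\ \text{ and }\ \Omega_n\zeta_n=8^{-n}\pi_ny\ \text{ for all } n\}.$$

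Given $y\in Y$, property (Z1) provides admissible components $\zeta_n\in Z_n$ with $\|\zeta_n\|\le2^{-n}\|y\|$. They define an element of $Z$. Since $LH=\{0\}\times Z$, condition (RC) follows.

Suppose that $\Phi$ convexifies $C:=F^{-1}(K)$, and let $\ell>\operatorname{curv}\Phi$. Fix $n$ and write $Z=Z_n\times Z'$. By the bound just obtained, Lemma 3.1 applies with $Q=8^{-n}\pi_nq$, $k=1$ and $W_0=W_n$. On $W_n$ we have $Q=8^{-n}q_n$. Therefore $q_n$ is $8^n\ell$-decomposable, which forces $\ell>2^n/4$. This cannot hold for every $n$. □

Together with Theorem 2.2, this gives a characterization.

**Corollary 3.4.** *For a Banach space $Y$, the following are equivalent:*

(a) *$\dim Y<\infty$;*

(b) *on every Hilbert space, each qualified convex composite function at $0$ with nonlinear part in $Y$ has the form* (2) *near $0$, for some chart $\Phi$, some $c>0$, $M\in\mathbb R$, and some proper lsc convex $G$;*

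(c) *the domain of each such function is convexified by some chart.*

## 4. Nonexistence of subdifferential tests

We finally ask whether qualified composite functions admit a characterization like (3).

**Definition 4.1.** A *$k$-point test* is any family $(\mathcal T_\alpha)$ of sets of $2k\times2k$ matrices. A function $f$ *passes* the test if, for some $\alpha$, the Gram matrix of $(x_1,\dots,x_k,v_1,\dots,v_k)$ belongs to $\mathcal T_\alpha$ whenever $v_i\in\partial f(x_i)$ for $i=1,\dots,k$.

The Gram matrix records the norms of the $x_i$ and $v_i$, so localization around $0$ is allowed. Thus (3) is a $2$-point test, with $\alpha=(s_0,c_0,Q_0)$.

**Theorem 4.2.** *Let $H=\mathbb R\times\ell^2$. For $N\in\{1,2,\dots,\infty\}$, let $f_N$ be the indicator function of*

$$C_N:=\Big\{(t,y)\in H:\ \Big(\sum_{1\le j\le N}(y_j^+)^2\Big)^{1/2}\le t^2\Big\}.$$

(a) *For finite $N$, the function $f_N$ is qualified convex composite at $0$, and some chart convexifies $C_N$.*

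(b) *$f_\infty$ is pln at $0$, but it is not qualified convex composite at $0$, whatever the Banach space $X$.*

(c) *For each $k$ there is a finite $N$ such that any $k$ points of the graph of $\partial f_\infty$ have the same Gram matrix as some $k$ points of the graph of $\partial f_N$.*

*Consequently, every $k$-point test passed by all the lsc functions on $H$ which are qualified convex composite at $0$ is also passed by a pln function which is not.*

**Proof.** ∗ **Normal cones**

Let $(t,y)\in C_N$. Suppose that $p\in\ell^2$ is supported on the indices $j\le N$ and that

$$p\ge0,\qquad\langle p,y\rangle=\|p\|t^2,\qquad\tau=-2t\|p\|. \tag{14}$$

Every $(t',y')\in C_N$ satisfies $\langle p,y'\rangle\le\|p\|t'^2$, hence

$$\tau(t'-t)+\langle p,y'-y\rangle\le\|p\|(t'-t)^2. \tag{15}$$

So $(\tau,p)\in\partial f_N(t,y)$.

Conversely, each $(\tau,p)\in\partial f_\infty(t,y)$ satisfies (14). If $\|y^+\|<t^2$, the point is interior and $(\tau,p)=0$. If $\|y^+\|=t^2>0$, the function $\|y^+\|-t^2$ is $C^1$ near the point, and $(\tau,p)$ is a nonnegative multiple of its nonzero gradient $(-2t,y^+/\|y^+\|)$. If $t=0$, then $y\le0$ and $(\tau,p)$ is normal to the convex subset $\mathbb R\times\{y'\le0\}$ of $C_\infty$. This again gives (14). In view of (15), $f_\infty$ is pln at $0$.

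∗ **Proof of (a)**

Let $d(y)$ be the supremum of $\langle p,y\rangle$ over the unit vectors $p\ge0$ supported on the indices $j\le N$. The function $d$ is continuous and sublinear, and $C_N=\{(t,y):d(y)\le t^2\}$. Take $F(t,y)=(t^2,y)$ and let $g$ be the indicator function of $\{(s,y):d(y)\le s\}$. Since $d(-e_1-\dots-e_N)\le-1$, condition (RC) holds. The nonlinear part lies in a line, so Theorem 2.2 applies.

∗ **Proof of (b)**

Suppose that $f_\infty=g\circ F$ is a qualified representation. With $r$ and $M_0$ as in (4), put $K:=\{g\le M_0\}$ and $\mathcal K:=\mathbb R_+K$. Near $0$ we have $C_\infty=F^{-1}(K)$. If $Lx\in\mathcal K$, then (5) gives $d(sx,C_\infty)=O(s^2)$ as $s\downarrow0$. It follows that

$$L(t,y)\in\mathcal K\quad\Longrightarrow\quad y\le0. \tag{16}$$

Fix a small $t>0$ and consider $x^j:=(t,t^2e_j)\in C_\infty$. Then

$$F(x^j)=Lx^j+R(t,0)+z^j\in K,\qquad\|z^j\|\le k_0t^3,$$

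where $k_0$ depends neither on $t$ nor on $j$. By (4), there are $h\in H$, independent of $j$, and $h^j\in H$ with $\|h^j\|\le k_0t^3/r$, such that

$$-R(t,0)+Lh\in\mathcal K\quad\text{and}\quad-z^j+Lh^j\in\mathcal K.$$

Adding the three inclusions gives $L(x^j+h+h^j)\in\mathcal K$. By (16),

$$t^2+\langle h,(0,e_j)\rangle\le k_0t^3/r.$$

Letting $j\to\infty$ yields $t^2\le k_0t^3/r$, which is false for small $t$.

∗ **Proof of (c)**

Let $(\tau_i,p^i)\in\partial f_\infty(t_i,y^i)$ for $i\le k$. For each $j$, put

$$\xi_j:=\big(y^i_j,\ (y^i_j)^+,\ p^i_j\big)_{i\le k}\in\mathbb R^{3k}.$$

The Gram matrix of the $3k$ sequences $y^i$, $(y^i)^+$, $p^i$ is $\Sigma:=\sum_j\xi_j\xi_j^{\mathsf T}$. It belongs to the convex cone generated by the matrices $\xi_j\xi_j^{\mathsf T}$. Otherwise, finite dimensional separation would give a linear functional which is nonnegative on that cone, not identically zero on it, and nonpositive at $\Sigma$. Such a functional would vanish on every term of the series, a contradiction.

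Put $N:=3k(3k+1)/2$. By Carathéodory's theorem,

$$\Sigma=\sum_{l=1}^Nc_l^2\,\xi_{j_l}\xi_{j_l}^{\mathsf T}$$

for some indices $j_l$ and some $c_l\ge0$. The operator $Uy:=(c_1y_{j_1},\dots,c_Ny_{j_N},0,\dots)$ commutes with taking positive parts, and it preserves all inner products among our $3k$ sequences. Hence $(t_i,Uy^i)\in C_N$, and $(\tau_i,Up^i)$ satisfies (14) at that point. These $k$ points of the graph of $\partial f_N$ have the required Gram matrix.

Finally, if $f_N$ passes a $k$-point test with the parameter $\alpha$, then by (c) so does $f_\infty$. □

Since all the $f_N$ vanish on their domains, the conclusion persists for tests which also involve the values $f(x_i)$.
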